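\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\hat\varepsilon}
\newcommand{\usig}{\underline{\sigma}}
\newcommand{\Topt}{T_{\mathrm{opt}}}
\newcommand{\Tmon}{T_{\mathrm{mon}}}
\newcommand{\diag}{\operatorname{diag}}

\title{Optimally Tuned Batch Normalization on Least Squares:\\
A Sharp Rate and a $\kappa^{3/2}$ Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On ordinary least squares (OLS), gradient descent with batch normalization (BNGD) converges for every learning rate of the weights. Near a minimizer it is governed by a condition number $\kappa^*$ that is at most the condition number $\kappa$ governing plain gradient descent (GD). This suggests that well-tuned BNGD is never slower than well-tuned GD. We show that it can be polynomially slower, and we determine by how much. For every OLS problem and every admissible initialization that is not already nearly optimal, we find the best asymptotic rate over all learning rates, up to constant factors. Besides $\kappa^*$, the answer contains a term set by the first gradient, which can be far larger. In the worst case, optimally tuned BNGD needs $\Theta(\kappa^{3/2})$ iterations per digit of accuracy, and $\Theta(\kappa^2)$ if the loss is required to decrease monotonically, whereas GD needs $\Theta(\kappa)$. The slowdown is typical for power-law spectra with Gaussian initialization, where it is of order $\sqrt d$ in dimension $d$.
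\end{abstract}

\section{Introduction}

Batch normalization (BN) \citep{ioffe} is credited both with making training robust to the learning rate and with making it faster. \citet{cai} studied these two effects on ordinary least squares (OLS), where gradient descent (GD) provides an exact baseline. They proved that gradient descent with BN (BNGD) converges for every learning rate $\eps$ of the weights. They also showed that near a minimizer BNGD behaves like GD on a problem with condition number $\kappa^*\le\kappa$, run at an \emph{effective} learning rate $\heps$. From this they concluded that BNGD is asymptotically faster than GD, especially when the covariance matrix has a large spectral gap.

The user, however, chooses $\eps$ and not $\heps$. The latter is produced by the whole trajectory, and it tends to zero both as $\eps\to0$ and as $\eps\to\infty$. The better conditioning is useful only if some $\eps$ brings $\heps$ close to its optimal value. We therefore ask how fast BNGD can be made by tuning $\eps$.

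We measure speed by the time constant $T=1/(1-\rho)$, where $\rho$ is the asymptotic contraction factor. Tuned GD has $T=(\kappa+1)/2$. Our results are the following.
\begin{enumerate}
\item Unless the initial direction is already nearly optimal, the best time constant of BNGD is
\[
\Topt\asymp\frac1{\eps_a}+\kappa^*+\frac{\mu G}{\lambda^*_{\min}} .
\]
Here $\eps_a$ is the learning rate of the BN scale parameter, $\mu$ is the Rayleigh quotient of the solution, $G$ is the norm of the first gradient, and $\lambda^*_{\min}$ is the smallest nonzero curvature. The last term cannot be seen by a local analysis.
\item For $\eps_a=1$, the worst case of $\Topt$ is $\Theta(\kappa^{3/2})$. The lower bound holds even when $\kappa^*=2$, and for all non-increasing learning rate schedules. If only runs with monotone loss are allowed, the worst case is $\Theta(\kappa^2)$.
\item For power-law spectra and Gaussian initial weights, $\Topt\asymp\kappa\sqrt d$ when $\eps_a=1$. The rate of GD is recovered by starting the scale at zero and training it slowly.
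\end{enumerate}
The theorems of \citet{cai} are not contradicted. Our results describe how far their local acceleration result extends to a complete run of the algorithm.

\subsection{Related Work}

The closest work is \citet{cai}. Their Proposition~3.5 shows that $\heps$ has order $\eps$ for small $\eps$ and order $1/\eps$ for large $\eps$, with constants that depend on the problem. They describe the intermediate range by a heuristic differential equation. Our lower bound starts from the formula for the first step that appears in their proof. Most of our work goes into showing that the first step is the only obstruction.

The growth of the weight norm, and the resulting decay of the effective learning rate, were analyzed by \citet{wngrad} and \citet{arora}. These papers prove sublinear upper bounds for general smooth losses. \citet{kohler} obtain the rate $(1-1/\kappa)^{2k}$ for the loss on OLS. They minimize exactly over the scale and adapt the step size so that the effective learning rate equals $1/\lambda_{\max}$ at every step. Our lower bounds show that the original algorithm does not share this guarantee. \citet{gao} analyze delayed loss spikes of BNGD for whitened data, where $\kappa=1$. We know of no earlier result that separates BNGD from GD at all learning rates, or that determines its optimally tuned rate.

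Our upper bound uses one very large initial step, in the spirit of the catapult mechanism of \citet{lewkowycz}. For regularized logistic regression, \citet{wmb} showed that non-monotone runs of GD can have a better dependence on the condition number than monotone ones. Lemma~\ref{lem:descent} below is a descent estimate for a Rayleigh quotient, of a kind familiar from eigenvalue solvers \citep{knyazev}; the link between those solvers and BN is due to \citet{kohler}.

\subsection{Organization}

Section~\ref{sec:background} fixes the setting and defines the time constant. Section~\ref{sec:analysis} presents the matching bounds and the worst-case exponents. Section~\ref{sec:examples} treats two families of examples, including lower bounds on the loss at every iteration. Section~\ref{sec:conclusion} concludes. Proofs not given in the main text are in the appendix.

\section{Background}\label{sec:background}

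\subsection{Least Squares with Batch Normalization}

Let $x\in\mathbb R^d$, $d\ge2$, be a centered input with positive definite covariance $H$, and let $Y$ be the response. Put $g=E[xY]$ and $u=H^{-1}g$, and assume $u\ne0$. We write $\lambda_{\min},\lambda_{\max}$ for the extreme eigenvalues of $H$, $\kappa$ for their ratio, and $\|w\|_H^2=w^THw$. With BN, the predictor is $a\,x^Tw/\|w\|_H$ and its excess loss is
\[
J(a,w)=\tfrac12\big\|u-a\,w/\|w\|_H\big\|_H^2 .
\]
BNGD is gradient descent on $J$ with learning rate $\eps_a\in(0,1]$ for $a$ and $\eps>0$ for $w$.

The substitutions $(u,a,\eps)\mapsto(cu,ca,\eps/c^2)$ and $(w,\eps)\mapsto(cw,c^2\eps)$ with $c>0$ map trajectories to trajectories, and so does $(a,w)\mapsto(-a,-w)$. We therefore assume $\|u\|_H=1$ and, unless stated otherwise, $\|w_0\|=1$. Define
\[
\sigma_k=\|w_k\|_H,\qquad \alpha_k=g^Tw_k,\qquad y_k=\frac{\alpha_k}{\sigma_k},\qquad
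e_k=u-\frac{y_k}{\sigma_k}w_k,\qquad q_k=\|e_k\|_H^2=1-y_k^2 .
\]
Then $J_k:=J(a_k,w_k)=\frac12\big(q_k+(a_k-y_k)^2\big)$, and the iteration reads
\begin{equation}\label{eq:bngd}
a_{k+1}=(1-\eps_a)a_k+\eps_ay_k,\qquad w_{k+1}=w_k+s_kHe_k,\qquad s_k=\frac{\eps a_k}{\sigma_k}.
\end{equation}
Equivalently, $w_{k+1}=(I-\heps_kH)w_k+s_kg$, where $\heps_k=\eps a_ky_k/\sigma_k^2$ is the effective learning rate. If $|a_0|\le1$, then $|a_k|\le1$ for all $k$. A direct computation gives
\begin{equation}\label{eq:ident}
w_k^THe_k=0,\qquad u^THe_k=q_k,\qquad \|w_{k+1}\|^2=\|w_k\|^2+s_k^2\|He_k\|^2 .
\end{equation}
Our results involve the Rayleigh quotient of the solution and the size of the first gradient:
\[
\mu:=\frac{u^THu}{u^Tu}=\frac1{\|u\|^2},\qquad
G:=\|w_0\|\,\|\nabla_wJ(a_0,w_0)\|=\frac{|a_0|\,\|w_0\|\,\|He_0\|}{\sigma_0}.
\]
The number $G$ does not depend on the length of $w_0$. By \eqref{eq:ident} and the Cauchy--Schwarz inequality,
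\begin{equation}\label{eq:He}
q_k\sqrt\mu\le\|He_k\|\le\sqrt{\lambda_{\max}q_k}.
\end{equation}

\subsection{The Time Constant}

Let $H^*=H-gg^T$. This matrix is positive semi-definite and its kernel is spanned by $u$. Denote its extreme nonzero eigenvalues by $\lambda^*_{\min},\lambda^*_{\max}$ and their ratio by $\kappa^*$. The eigenvalues of $H^*$ interlace those of $H$ \citep[Lemma~B.1]{cai}. Thus $\lambda^*_{\min}$ lies between the two smallest eigenvalues of $H$, $\lambda^*_{\max}$ lies between the two largest, and $\kappa^*\le\kappa$.

If BNGD converges to a minimizer, then $w_\infty$ is parallel to $u$ and
\begin{equation}\label{eq:heps}
\heps:=\lim_{k\to\infty}\heps_k=\frac{\eps}{\mu\|w_\infty\|^2}.
\end{equation}
The Jacobian of the iteration at this limit is $\diag(1-\eps_a,\,I-\heps H^*)$. Its eigenvalue $1$ corresponds to the ray of minimizers, and the other eigenvalues determine the rate. Indeed, Theorem~3.4 of \citet{cai} gives $\|e_{k+1}\|_H\le(\rho^*+o(1))\|e_k\|_H$ whenever $\rho^*<1$, where
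\[
\rho^*=\max\{|1-\heps\lambda^*_{\min}|,\ |1-\heps\lambda^*_{\max}|\}.
\]

\begin{definition}[Time constant]
Fix $H,u,a_0,w_0,\eps_a$. If BNGD with learning rate $\eps$ converges to a minimizer and $\rho:=\max\{1-\eps_a,\rho^*\}<1$, put $T(\eps)=1/(1-\rho)$. Otherwise put $T(\eps)=\infty$. Let $\Topt=\inf_{\eps>0}T(\eps)$. Let $\Tmon$ be the same infimum, restricted to those $\eps$ for which $J_k$ is non-increasing.
\end{definition}

Tuned GD has contraction factor $(\kappa-1)/(\kappa+1)$, and hence time constant $(\kappa+1)/2$.

\begin{definition}[Admissible configuration]
A configuration $\{H,u,a_0,w_0,\eps_a\}$ is admissible if $0<y_0<1$ and $0<a_0\le\eps_a\le1$.
\end{definition}

If the scale starts at $0$, the first iteration leaves $w$ unchanged and sets the scale to $\eps_ay_0$. We discard this idle iteration, so that \emph{zero initialization} means $a_0=\eps_ay_0$. Up to the sign symmetry, zero initialization is admissible whenever $y_0\notin\{0,\pm1\}$.

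\section{The Optimally Tuned Rate of BNGD on OLS}\label{sec:analysis}

\subsection{The First Step Caps the Effective Learning Rate}

\begin{theorem}[Lower bound]\label{thm:lower}
For every initial value with $G>0$, every $\eps_a\in(0,1]$ and every $\eps>0$,
\begin{equation}\label{eq:cap}
\frac{\eps}{\|w_k\|^2}\le\frac1{2G}\qquad\text{for all }k\ge1,
\end{equation}
and
\[
T(\eps)\ge\max\Big\{\frac1{\eps_a},\ \frac{\kappa^*+1}2,\ \frac{2\mu G}{\lambda^*_{\min}}\Big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:ident}, $\|w_k\|^2\ge\|w_1\|^2=1+\eps^2G^2\ge2\eps G$, which is \eqref{eq:cap}. If $T(\eps)<\infty$, then \eqref{eq:heps} gives $1-\rho\le\heps\lambda^*_{\min}\le\lambda^*_{\min}/(2\mu G)$. The other two bounds follow from $\rho\ge1-\eps_a$ and $\rho^*\ge(\kappa^*-1)/(\kappa^*+1)$.
\end{proof}

\noindent\textbf{Remark.} Inequality \eqref{eq:cap} uses only scale invariance, so it holds for each normalized weight vector of any network trained by plain gradient steps. It also holds, with $\eps_k$ in the numerator, for any schedule $\eps_0\ge\eps_1\ge\cdots$.

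\subsection{One Large Step Attains the Cap}

Theorem~\ref{thm:lower} looks at a single step. Later gradients can be much larger than the first one, and each of them increases $\|w_k\|$ further. Our main result is that a suitable learning rate avoids any further loss beyond a constant factor.

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ such that every admissible configuration satisfies
\[
\Topt\le\frac1{\eps_a}+C\Big(\frac{\mu G}{\lambda^*_{\min}}+\min\Big\{\frac{\kappa}{q_0},\frac{\kappa^*}{q_0^2}\Big\}\Big).
\]
Consequently, if $q_0\ge\theta>0$, then with constants depending only on $\theta$,
\begin{equation}\label{eq:formula}
\Topt\asymp\frac1{\eps_a}+\kappa^*+\frac{\mu G}{\lambda^*_{\min}} .
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
We take $\eps G\gg1$, so that $w_1$ nearly points along $He_0$. By \eqref{eq:He}, this direction has Rayleigh quotient at least $\mu q_0$. Hence $\sigma_1$ is large and the next steps are stable. The difficulty is to keep $\sigma_k$ large for all time. This follows from the inequality
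\[
\|w_k-w_n\|\le4\sigma_k/\sqrt\mu,
\]
which holds as long as the error decreases from time $n$ to time $k$ (Lemma~\ref{lem:displace}). If $\sigma_k$ were small, then $w_k$ would still be close to $w_n$, and so it would still have a large component along $He_0$. That would force $\sigma_k$ to be large.

The large step may also give $a_1$ and $y_1$ opposite signs, and the run may then converge to a saddle point. We show that this cannot happen for both of two explicit learning rates. The full proof is in Appendices~\ref{app:upper} and~\ref{app:entry}.
\end{proof}

For $\eps_a=1$, formula \eqref{eq:formula} says that the rate promised by $\kappa^*$ is attainable, up to constants, if and only if $\mu G=O(\lambda^*_{\max})$.

The formula also shows why the OLS experiments of \citet{cai} display no slowdown. If the Rayleigh quotient $\sigma_0^2$ of $w_0$ is at least of order $\mu$ and $|a_0|\le1$, then \eqref{eq:He} gives $\mu G=O(\lambda_{\max})$, and the last term of \eqref{eq:formula} is $O(\kappa)$. In those experiments, either $w_0$ is parallel to $Hu$, so that $\sigma_0^2\ge\mu$, or $u$ and $w_0$ have the same distribution. The slowdown appears when the solution lies in directions of much higher variance than the initial weights do.

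\subsection{Worst-Case Dependence on the Condition Number}

Theorem~\ref{thm:upper} deteriorates as $q_0\to0$. In that regime a small learning rate works instead.

\begin{proposition}[Small learning rates]\label{prop:small}
Every admissible configuration satisfies
\[
\Topt\le\Tmon\le\max\{1/\eps_a,\ 8\kappa(1+\kappa q_0)\}.
\]
\end{proposition}

The proof is in Appendix~\ref{app:monotone}. For the lower bounds we use the following example, in which $w_0$ is not normalized:
\begin{equation}\label{eq:example}
H=\diag(\kappa,1,2,\kappa),\qquad u=(\kappa^{-1/2},0,0,0)^T,\qquad w_0=(4\kappa^{-1/2},1,1,\kappa^{-1/2})^T .
\end{equation}
Call this problem $P_4$, and let $P_3$ be the problem obtained by deleting the last coordinate. Both have $\mu=\kappa$, $\lambda^*_{\min}=1$ and $\alpha_0=4$. Moreover,
\[
P_4:\ \ \kappa^*=\kappa,\ \ \sigma_0^2=20,\ \ q_0=\tfrac15;\qquad\qquad
P_3:\ \ \kappa^*=2,\ \ \sigma_0^2=19,\ \ q_0=\tfrac3{19}.
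\]
With zero initialization, \eqref{eq:He} and $\|w_0\|\ge\sqrt2$ give, in both problems,
\begin{equation}\label{eq:Gexample}
G\ge\sqrt2\cdot\frac{4\eps_a}{\sigma_0^2}\cdot q_0\sqrt\kappa\ge\frac{\eps_a\sqrt\kappa}{22}.
\end{equation}

\begin{theorem}[Worst-case rates]\label{thm:worst}
Let the suprema below range over admissible configurations, in all dimensions, with condition number $\kappa\ge2$. With absolute constants:
\begin{itemize}
\item[(1)] For $\eps_a=1$, $\ \sup\Topt\asymp\kappa^{3/2}$.
\item[(2)] For $\eps_a=1$, $\ \sup\Tmon\asymp\kappa^2$.
\item[(3)] For each $\eps_a\in(0,1]$, $\ \sup_{q_0\ge1/5}\Topt\asymp1/\eps_a+\kappa+\eps_a\kappa^{3/2}$.
\end{itemize}
All three lower bounds hold for $P_4$ with zero initialization.
\end{theorem}

\begin{proof}
\emph{Upper bounds.} We have $\mu/\lambda^*_{\min}\le\kappa$. Since $\sigma_0^2\ge\lambda_{\min}$, \eqref{eq:He} gives $G\le\eps_a\sqrt\kappa$. By Theorem~\ref{thm:upper},
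\[
\Topt\le1/\eps_a+C(\eps_a\kappa^{3/2}+\kappa/q_0).
\]
This proves the upper bound in (3), and the one in (1) when $q_0\ge\kappa^{-1/2}$. Proposition~\ref{prop:small} proves the upper bound in (1) when $q_0<\kappa^{-1/2}$, and also the one in (2).

\emph{Lower bounds.} For $P_4$, Theorem~\ref{thm:lower} and \eqref{eq:Gexample} give $\Topt\ge\max\{1/\eps_a,\kappa/2,\eps_a\kappa^{3/2}/11\}$. This proves (1) and (3).

For (2), we have $a_0=y_0$, so $J_0=q_0/2$ and $\heps_0=\eps/25$. Put $\tau=\kappa\heps_0$. Then $\alpha_1=\alpha_0+s_0\kappa q_0=4+\tau$, and the last coordinate of $w_1$ is $(1-\tau)\kappa^{-1/2}$. If $\tau>6$, then
\[
\frac{q_1}{1-q_1}=\frac{w_1^TH^*w_1}{\alpha_1^2}\ge\Big(\frac{\tau-1}{\tau+4}\Big)^2>\frac14=\frac{q_0}{1-q_0},
\]
and so $J_1\ge q_1/2>J_0$. Thus
\begin{equation}\label{eq:moncap}
J_1\le J_0\quad\Longrightarrow\quad \eps\le150/\kappa\quad\Longrightarrow\quad \eps/\|w_k\|^2\le75/\kappa\ \text{ for all }k\ge0 .
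\end{equation}
By \eqref{eq:heps}, every monotone run has $T(\eps)\ge\kappa^2/75$.
\end{proof}

By (1) and (2), the ability of BNGD to recover from a step that increases the loss is worth a factor $\sqrt\kappa$ in the worst case. Another factor $\sqrt\kappa$ still separates it from GD. By (3), for initial values with $q_0\ge1/5$ this gap closes exactly when $\kappa^{-1}\lesssim\eps_a\lesssim\kappa^{-1/2}$.

This remedy needs a small initial scale. If $a_0=1$, then $P_3$ and $P_4$ have $G\ge\sqrt\kappa/22$ for every $\eps_a$. Hence $T\ge\kappa^{3/2}/11$ for all pairs $(\eps,\eps_a)$.

\section{Examples}\label{sec:examples}

\subsection{Lower Bounds at Every Iteration}

The time constant comes from a linearization, and an exceptional trajectory could be faster than the linearization predicts. On $P_3$ and $P_4$ no learning rate escapes the lower bounds in this way.

\begin{theorem}[Non-asymptotic lower bounds]\label{thm:finite}
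Let $\kappa\ge10^4$ and $\eps_a=1$. Run BNGD from zero initialization with any positive learning rates $\eps_0\ge\eps_1\ge\cdots$ for the weights.
\begin{itemize}
\item[(1)] On $P_3$, for all $k\ge0$,
\[
J_k\ge\frac1{72\kappa^2}\big(1-35\kappa^{-3/2}\big)^{2k}.
\]
\item[(2)] On $P_4$, if $J_1\le J_0$, then for all $k\ge0$,
\[
J_k\ge\frac1{1800\kappa}\big(1-6000\kappa^{-2}\big)^{2k}.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:examples}. Problem $P_3$ has a large spectral gap and $\kappa^*=2$, so the local theory allows a contraction factor of $1/3$. Yet reaching a loss $\delta\le\kappa^{-3}$ takes $\Omega(\kappa^{3/2}\log\frac1\delta)$ iterations of BNGD, against $O(\kappa\log\frac1\delta)$ iterations of GD.

\subsection{Power-Law Spectra and the Effect of Dimension}

The slowdown does not require an adversarial initial value. Isotropic random weights put most of their mass in directions of low variance, while a fixed target does not.

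\begin{corollary}\label{cor:power}
Fix $\nu>1$, a nonzero square-summable sequence $(\bar u_i)$, and independent standard Gaussian variables $(\zeta_i)$. In dimension $d$ let $H=\diag(i^{-\nu})_{i\le d}$, so that $\kappa=d^\nu$. Let $u$ and $w_0$ be proportional to $(\bar u_i)_{i\le d}$ and $(\zeta_i)_{i\le d}$, and use zero initialization. Almost surely, for all large $d$,
\[
\Topt\asymp1/\eps_a+\kappa+\eps_a\kappa\sqrt d ,
\]
with constants that may depend on the sample but not on $d$ or $\eps_a$.

If moreover $(\bar u_i)$ has finite support and $\eps_a=1$, then every run that converges to a minimizer satisfies $\liminf_kJ_k^{1/(2k)}\ge1-C'/(\kappa\sqrt d)$, with $C'$ independent of $d$ and $\eps$.
\end{corollary}

The proof is in Appendix~\ref{app:examples}. For $\eps_a=1$, tuned BNGD is therefore slower than tuned GD by a factor of order $\sqrt d$. The choice $\eps_a=d^{-1/2}$ removes this factor.

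\section{Conclusion}\label{sec:conclusion}

The growth of the weight norm lets BNGD converge at every learning rate, and it also limits the effective learning rate that BNGD can reach. On OLS we showed that, after optimal tuning, this limit is decided by the first gradient. This gives formula \eqref{eq:formula}, and the worst-case exponents $3/2$ for general runs and $2$ for monotone runs.

Our upper bounds concern the asymptotic rate and do not control the length of the transient. Formula \eqref{eq:formula} assumes that $q_0$ is bounded below, although the two exponents do not. We have not tried to optimize constants. Since \eqref{eq:cap} holds for every normalized layer, it would be interesting to know whether it is also the binding constraint in deeper models.

\appendix

\section{Proofs}

Throughout the appendix we write $L=\lambda_{\max}$, $L^*=\lambda^*_{\max}$ and $\gamma=\|g\|^2$. Each of $\mu$, $\gamma$ and $L^*$ is at most $L$. Since $H=H^*+gg^T$, we also have $L\le L^*+\gamma$.

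\subsection{Aligning phases and the proof of Proposition~\ref{prop:small}}\label{app:monotone}

We say that a run is \emph{aligning on $[n,k]$} if $a_n,\dots,a_k>0$ and $0<y_n\le y_{n+1}\le\dots\le y_k$. The first lemma shows that the local stability threshold $2/L^*$ is valid globally.

\begin{lemma}[Descent]\label{lem:descent}
If $a_k>0$, $y_k>0$ and $\heps_k\le2/L^*$, then $y_{k+1}\ge y_k$.
\end{lemma}

\begin{proof}
We drop the index $k$. Let $M=y^2H-gg^T=y^2H^*-q\,gg^T$. Then
\[
M\preceq y^2L^*I,\qquad w^TMw=0,\qquad Mw=-\alpha He .
\]
Let $w'=w+s'He$ with $0\le s'\le s$. Since $sy^2=\alpha\heps_k$,
\[
w'^TMw'\le s'\|He\|^2(-2\alpha+s'y^2L^*)\le s'\alpha\|He\|^2(\heps_kL^*-2)\le0 .
\]
Also $w'\neq0$, because $He$ is orthogonal to $w$. Hence $(g^Tw')^2\ge y^2\|w'\|_H^2>0$ along the whole segment. In particular $g^Tw'$ stays positive, and taking $s'=s$ gives the claim.
\end{proof}

\begin{lemma}[Displacement]\label{lem:displace}
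If the run is aligning on $[n,k]$, then $\|w_k-w_n\|\le4\sigma_k/\sqrt\mu$.
\end{lemma}

\begin{proof}
Decompose $w_k$ orthogonally with respect to $H$:
\begin{equation}\label{eq:decomp}
w_k=\alpha_ku+v_k,\qquad \|v_k\|_H=\sigma_k\sqrt{q_k}.
\end{equation}
For $n\le j<k$ we have $q_k\le q_j$, so
\[
w_k^THe_j=\alpha_kq_j+v_k^THe_j\le\sigma_kq_j+\sigma_k\sqrt{q_kq_j}\le2\sigma_kq_j .
\]
Using $\|w_k\|\ge\|w_n\|$, $s_j>0$ and \eqref{eq:ident}, we obtain
\begin{align*}
\|w_k-w_n\|^2&\le\|w_k-w_n\|^2+\|w_k\|^2-\|w_n\|^2=2w_k^T(w_k-w_n)=2\sum_{j=n}^{k-1}s_jw_k^THe_j\\
&\le4\sigma_k\sum_{j=n}^{k-1}s_jq_j=4\sigma_k\,u^T(w_k-w_n)\le\frac{4\sigma_k}{\sqrt\mu}\|w_k-w_n\|.\qedhere
\end{align*}
\end{proof}

\begin{lemma}[Convergence of an aligning run]\label{lem:phase}
Let $0<a_n\le1$ and $y_n>0$. Suppose there are $\usig,\Lambda>0$ with $\eps L^*\le\usig^2$ such that
\[
\sigma_k\ge\usig\quad\text{and}\quad\|He_k\|^2\le\Lambda q_k\qquad\text{whenever the run is aligning on }[n,k].
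\]
Then $J_k$ is non-increasing for $k\ge n$, the run converges to a minimizer, and
\[
\|w_\infty\|\le\|w_n\|+\frac{\eps\Lambda}{\usig\sqrt\mu},\qquad
T(\eps)=\max\Big\{\frac1{\eps_a},\ \frac{\mu\|w_\infty\|^2}{\eps\lambda^*_{\min}}\Big\}.
\]
\end{lemma}

\begin{proof}
(1) If the run is aligning on $[n,k]$, then $\heps_k\le\eps/\usig^2\le1/L^*$. By Lemma~\ref{lem:descent} and \eqref{eq:bngd}, it is aligning on $[n,k+1]$. By induction it is aligning for all $k\ge n$. Since $J(a,w_k)=\frac12(1-2ay_k+a^2)$, we get $J_{k+1}\le J(a_{k+1},w_k)\le J_k$.

(2) We have $0<s_j\le\eps/\usig$, so \eqref{eq:ident} gives
\[
\|w_k\|^2-\|w_n\|^2\le\frac{\eps\Lambda}{\usig}\sum_{j=n}^{k-1}s_jq_j
=\frac{\eps\Lambda}{\usig}\,u^T(w_k-w_n)\le\frac{\eps\Lambda}{\usig\sqrt\mu}\big(\|w_k\|+\|w_n\|\big).
\]
Dividing by $\|w_k\|+\|w_n\|$ gives the bound on the norm. It follows that $\|w_k\|$ converges and $\sum_js_jq_j<\infty$.

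(3) Since $a_j\ge\min\{a_n,y_n\}$ and $\sigma_j$ is bounded, $s_j$ is bounded away from zero. Hence $q_j\to0$, $y_j\to1$ and $a_j\to1$, and $w_j$ converges to a positive multiple of $u$. Finally, $\heps\le1/L^*$ implies $\rho^*=1-\heps\lambda^*_{\min}$. The formula for $T(\eps)$ now follows from \eqref{eq:heps}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:small}]
Let $\usig=\big(\mu^{-1/2}+\sqrt{q_0/\lambda_{\min}}\big)^{-1}$. If the run is aligning on $[0,k]$, then $q_k\le q_0$, and \eqref{eq:decomp} gives $1\le\|w_k\|\le\sigma_k/\usig$. So Lemma~\ref{lem:phase} applies with $n=0$, $\Lambda=L$ and $\eps=\usig^2/L$. The loss is non-increasing, $\|w_\infty\|\le1+\usig/\sqrt\mu\le2$, and
\[
\frac{\mu\|w_\infty\|^2}{\eps\lambda^*_{\min}}\le4\kappa\Big(1+\sqrt{\mu q_0/\lambda_{\min}}\Big)^2\le8\kappa(1+\kappa q_0).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

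Let $p=He_0/\|He_0\|$ and $m=\mu q_0$. We parametrize the learning rate by the length $t=\eps G$ of the first step, so that
\[
w_1=w_0+tp,\qquad w_1^Tp=t .
\]
By the Cauchy--Schwarz inequality and \eqref{eq:He}, every $w\in\mathbb R^d$ satisfies
\begin{equation}\label{eq:p}
|w^Tp|\le\frac{\sqrt{q_0}}{\|He_0\|}\|w\|_H\le\frac{\|w\|_H}{\sqrt m}.
\end{equation}
Call the configuration \emph{spiked} if $L>5L^*/q_0$. Put $\Lambda=9L^*$ if it is spiked, and $\Lambda=L$ otherwise. In both cases
\begin{equation}\label{eq:Lambda}
L^*\le\Lambda\le\min\{2L,\ 9L^*/q_0\}.
\end{equation}
Define $t_0=100\max\{1,\Lambda/(mG)\}$. For every $t\ge t_0$,
\begin{equation}\label{eq:smallstep}
\eps\Lambda=t\Lambda/G\le t^2m/100 .
\end{equation}
The next lemma is proved in Appendix~\ref{app:entry}.

\begin{lemma}[Entering an aligning phase]\label{lem:entry}
For at least one $t\in\{t_0,10^5t_0\}$ there is an $n\ge1$ such that
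\[
a_ny_n>0,\qquad \|w_n-w_1\|\le t/2,\qquad\text{and}\qquad \|He_k\|^2\le\Lambda q_k\ \text{ whenever }q_k\le q_n .
\]
\end{lemma}

Take $t$ and $n$ from this lemma. Then $|w_n^Tp|\ge t/2$ and $\|w_n\|\le1+3t/2$. These two bounds are unchanged by the symmetry $(a,w)\mapsto(-a,-w)$, so we may assume $a_n,y_n>0$.

Suppose the run is aligning on $[n,k]$. By \eqref{eq:p}, Lemma~\ref{lem:displace} and $m\le\mu$,
\[
\frac t2\le|w_k^Tp|+\|w_k-w_n\|\le\frac{\sigma_k}{\sqrt m}+\frac{4\sigma_k}{\sqrt\mu}\le\frac{5\sigma_k}{\sqrt m}.
\]
Thus $\sigma_k\ge\usig:=t\sqrt m/10$. By \eqref{eq:Lambda} and \eqref{eq:smallstep}, $\eps L^*\le\eps\Lambda\le\usig^2$. So Lemma~\ref{lem:phase} applies, and
\[
\|w_\infty\|\le1+\frac{3t}2+\frac{\usig}{\sqrt\mu}\le1+\frac{3t}2+\frac t{10}\le2t .
\]
Therefore
\[
\frac{\mu\|w_\infty\|^2}{\eps\lambda^*_{\min}}\le\frac{4\mu Gt}{\lambda^*_{\min}}
\le4\cdot10^7\max\Big\{\frac{\mu G}{\lambda^*_{\min}},\ \frac{\Lambda}{q_0\lambda^*_{\min}}\Big\}.
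\]
By \eqref{eq:Lambda}, $\Lambda/(q_0\lambda^*_{\min})\le9\min\{\kappa/q_0,\kappa^*/q_0^2\}$. This proves the upper bound. Combining it with Theorem~\ref{thm:lower} gives \eqref{eq:formula}. \qed

\subsection{Proof of Lemma~\ref{lem:entry}}\label{app:entry}

By admissibility, $a_1=(1-\eps_a)a_0+\eps_ay_0$ lies in $(0,2\eps_a]$. It does not depend on $t$.

\paragraph{The spiked case.}
We take $t=t_0$ and $n=1$. For every $k$,
\begin{equation}\label{eq:split}
He_k=q_kg+H^*e_k,\qquad \|H^*e_k\|\le\sqrt{L^*q_k}.
\end{equation}
Since $\gamma\ge L-L^*\ge4L^*/q_0$, we have $\|H^*e_0\|\le\frac12\|q_0g\|$. So the angle between $p$ and $g$ is at most $\pi/6$. As $\alpha_0>0$, this gives $\alpha_1\ge\frac{\sqrt3}2t\sqrt\gamma$. Hence $a_1y_1>0$, and
\[
q_1=\frac{w_1^TH^*w_1}{\sigma_1^2}\le\frac{L^*(1+t^2)}{\alpha_1^2}\le\frac{4L^*}\gamma .
\]
If $q_k\le q_1$, then \eqref{eq:split} yields $\|He_k\|\le3\sqrt{L^*q_k}$, as required.

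\paragraph{The non-spiked case.}
Now $\Lambda=L$, so the bound on $\|He_k\|$ holds for all $k$ by \eqref{eq:He}. For $t\ge t_0$, let $n=n(t)$ be the first index $k\ge1$ with $a_ky_k>0$, and let $n=\infty$ if there is none. Step~1 shows that $\|w_n-w_1\|\le t/2$ when $n$ is finite. Steps~2 and~3 show that $n(t_0)$ and $n(10^5t_0)$ cannot both be infinite.

By \eqref{eq:p}, $\sigma_1\ge t\sqrt m$. So \eqref{eq:smallstep} gives
\[
h:=\eps L/\sigma_1^2\le1/100 .
\]

\medskip\noindent\emph{Step 1: the weights barely move before time $n$.}
We prove by induction that
\begin{equation}\label{eq:sigmaconst}
0.9\,\sigma_1\le\sigma_j\le1.1\,\sigma_1\qquad\text{for all finite }j\text{ with }1\le j\le n .
\end{equation}
Assume this for $j\le k$, where $k<n$. For these $j$,
\begin{equation}\label{eq:Hstep}
\|w_{j+1}-w_j\|_H\le|s_j|L\le\tfrac{10}9h\sigma_1|a_j| .
\end{equation}
Let $1\le j<k$. Then $a_jy_j\le0$ and $a_{j+1}y_{j+1}\le0$, and there are two possibilities.
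\begin{itemize}
\item[(a)] $(1-\eps_a)|a_j|\ge\eps_a|y_j|$. Then $a_ja_{j+1}\ge0$ and $|a_{j+1}|\le(1-\eps_a)|a_j|$.
\item[(b)] $(1-\eps_a)|a_j|<\eps_a|y_j|$. Then $a_{j+1}y_j>0$, and hence $y_jy_{j+1}\le0$. So $|\alpha_j|\le|\alpha_{j+1}-\alpha_j|\le\|w_{j+1}-w_j\|_H$. By \eqref{eq:Hstep}, $|a_{j+1}|\le|y_j|\le2h|a_j|$.
\end{itemize}
In both cases
\begin{equation}\label{eq:adecay}
|a_{j+1}|\le\max\{1-\eps_a,2h\}\,|a_j|\le(1-\eps_a/2)|a_j| .
\end{equation}
Hence $\sum_{j=1}^k|a_j|\le2a_1/\eps_a\le4$. By \eqref{eq:Hstep}, $\|w_{k+1}-w_1\|_H\le5h\sigma_1\le\sigma_1/20$. This completes the induction.

If $n$ is finite, then by \eqref{eq:He}, \eqref{eq:smallstep} and $m\le L$,
\[
\|w_n-w_1\|\le\sum_{j=1}^{n-1}|s_j|\sqrt L\le\frac{5\eps\sqrt L}{t\sqrt m}\le\frac t{20}\sqrt{\frac mL}\le\frac t2 .
\]

\medskip\noindent\emph{Step 2: a necessary condition for $n=\infty$.}
Let $b=\eps\gamma/\sigma_1^2\le h$, and let $r>0$ solve $\eps_ar(1+r)=b$. We claim that
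\begin{equation}\label{eq:slope}
n=\infty\quad\Longrightarrow\quad \frac r8\le-\frac{y_1}{a_1}\le8r .
\end{equation}
Assume $n=\infty$. Multiplying \eqref{eq:bngd} by $g^T$ gives
\[
\alpha_{k+1}=(1-\vartheta_k)\alpha_k+s_k\gamma,\qquad \vartheta_k=s_k\,g^THw_k/\sigma_k^2 .
\]
Since $|g^THw_k|\le L\sigma_k$, we have $|\vartheta_k|\le2h|a_k|$, and so $\sum_{k\ge1}|\vartheta_k|\le0.08$. Thus the products $\Pi_k=\prod_{j=1}^{k-1}(1-\vartheta_j)$ lie in $[0.9,1.1]$.

Put $z_k=\alpha_k/(\sigma_1\Pi_k)$. Then $z_1=y_1$, $a_kz_k\le0$ for all $k\ge1$, and
\begin{equation}\label{eq:linear}
z_{k+1}=z_k+b_ka_k,\qquad a_{k+1}=(1-\eps_a)a_k+\eps_af_kz_k,
\end{equation}
where, by \eqref{eq:sigmaconst},
\[
b_k=\frac{\eps\gamma}{\sigma_1\sigma_k\Pi_{k+1}}\in[b/2,2b],\qquad f_k=\frac{\sigma_1\Pi_k}{\sigma_k}\in[1/2,2].
\]

\emph{Suppose $\eps_a>1/2$.} Then $b/2\le r\le2b$, and \eqref{eq:adecay} gives $|a_{k+1}|\le|a_k|/2$. So $a_k\to0$, and the second equation in \eqref{eq:linear} gives $z_k\to0$. Therefore
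\[
-z_1=\sum_{k\ge1}b_ka_k\le4ba_1\le8ra_1 .
\]
If some $a_k$ is negative, the first such term arises from case (b), so its absolute value is at most $2ha_1$. The negative $a_k$ thus have total absolute value at most $4ha_1$. Hence
\[
-z_1\ge(b/2-8bh)a_1\ge ba_1/4\ge ra_1/8 .
\]

\emph{Suppose $\eps_a\le1/2$.} We first show that all $a_k$ are positive. If $a_k>0\ge a_{k+1}$, then \eqref{eq:linear} gives $-z_k\ge a_k/2>b_ka_k$, so $z_{k+1}<0$. Since $a_{k+1}z_{k+1}\le0$, this forces $a_{k+1}=0$. But then $a_{k+2}$ and $z_{k+2}$ are both negative, a contradiction.

So the ratios $r_k=-z_k/a_k$ are well defined and nonnegative, and
\[
\frac{a_{k+1}}{a_k}=1-\eps_a(1+f_kr_k)\in(0,1).
\]
In particular $r_k\le2/\eps_a$. By \eqref{eq:linear},
\[
r_{k+1}-r_k=\frac{\eps_ar_k(1+f_kr_k)-b_k}{1-\eps_a(1+f_kr_k)} .
\]
If $r_k\ge8r$, the numerator is at least $6b$. So $r_1>8r$ would imply $r_k\to\infty$. If $r_k\le r/8$, the numerator is at most $-3b/8$. So $r_1<r/8$ would make $r_k$ negative eventually. Both are impossible, and \eqref{eq:slope} follows.

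\medskip\noindent\emph{Step 3: two learning rates cannot both satisfy this condition.}
We now display the dependence on $t$. Applying the first inequality of \eqref{eq:p} to $w=p$ gives
\[
\|p\|_H\ge\|He_0\|=G\sigma_0/a_0\ge G\sigma_0 .
\]
Also $tG\ge100L/m\ge100$. Hence $\sigma_0\le t\|p\|_H/100$, and
\[
0.99\,t\|p\|_H\le\sigma_1(t)\le1.01\,t\|p\|_H\qquad\text{for all }t\ge t_0 .
\]
Let $N=10^5$, and suppose that $n(t_0)=n(Nt_0)=\infty$. Since $\alpha_1(t)=\alpha_0+t\,g^Tp$ and $\alpha_0>0$, we have $-\alpha_1(Nt_0)\ge-N\alpha_1(t_0)$, and the right side is positive by \eqref{eq:slope}. Together with the bounds on $\sigma_1(t)$, this gives
\[
-y_1(Nt_0)\ge-\tfrac12y_1(t_0),\qquad b(Nt_0)\le\tfrac2N\,b(t_0).
\]
The solution $r$ of $\eps_ar(1+r)=b$ increases with $b$. Multiplying $b$ by a factor $\delta\le1$ multiplies $r$ by at most $\sqrt\delta$. Using \eqref{eq:slope} at both learning rates, we obtain
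\[
\frac{r(t_0)}{16}\le-\frac{y_1(Nt_0)}{a_1}\le8\,r(Nt_0)\le8\sqrt{2/N}\,r(t_0).
\]
This implies $N\le32768$, a contradiction. \qed

\subsection{Proofs for the examples}\label{app:examples}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let $\ell_k\in\mathbb R^2$ consist of the second and third coordinates of $w_k$. Since $g$ vanishes in these coordinates,
\[
\ell_{k+1}=\big(I-\heps_k\diag(1,2)\big)\ell_k .
\]
Put $\xi_k=\|\ell_k\|/\|w_k\|$ and $R_k=\sigma_k^2/\|w_k\|^2$. Then $\max\{1,\kappa(1-\xi_k^2)\}\le R_k\le\kappa$. Since $\sigma_k^2q_k=w_k^TH^*w_k\ge\|\ell_k\|^2$,
\begin{equation}\label{eq:Jxi}
J_k\ge q_k/2\ge\xi_k^2/(2\kappa).
\end{equation}

Suppose that $\eps_k/\|w_k\|^2\le\eta$ for some $\eta\le11/\sqrt\kappa$. Then $|\heps_k|\le\eta/R_k$, and \eqref{eq:ident} and \eqref{eq:He} give
\[
\xi_{k+1}\ge\xi_k\,\frac{1-2\eta/R_k}{\sqrt{1+\eta^2\kappa q_k/R_k}} .
\]
We always have $R_k\ge1$, and we have $R_k\ge3\kappa/4$ when $\xi_k\le1/2$. As $\kappa\ge10^4$, it follows that
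\begin{equation}\label{eq:xi}
\xi_{k+1}\ge\tfrac1{30}\quad\text{if }\xi_k>\tfrac12,\qquad\qquad
\xi_{k+1}\ge\big(1-3\eta/\kappa-\eta^2q_k\big)\xi_k\quad\text{if }\xi_k\le\tfrac12 .
\end{equation}

(1) By \eqref{eq:cap} applied to $\eps_0$, and by \eqref{eq:Gexample}, we may take $\eta=11/\sqrt\kappa$ for all $k\ge1$. On $P_3$, if $\xi_k\le1/2$, then $q_k\le2\xi_k^2/R_k\le1/\kappa$. So the factor in \eqref{eq:xi} is at least $1-35\kappa^{-3/2}$. By induction,
\[
\xi_k\ge\min\{\xi_1,\tfrac1{30}\}\,(1-35\kappa^{-3/2})^k\qquad\text{for }k\ge1 .
\]
It remains to bound $\xi_1$. For every $\heps_0>0$,
\[
\|\ell_1\|\ge\max\{|1-\heps_0|,|1-2\heps_0|\}\ge(1+\heps_0)/5 .
\]
The first coordinate of $w_1$ equals $(4+\frac34\kappa\heps_0)/\sqrt\kappa$, which is at most $\sqrt\kappa(1+\heps_0)\le5\sqrt\kappa\|\ell_1\|$. Hence $\xi_1\ge1/(6\sqrt\kappa)$, and \eqref{eq:Jxi} proves the claim for $k\ge1$. For $k=0$ it holds because $J_0=3/38$.

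(2) By \eqref{eq:moncap} applied to $\eps_0$, we may take $\eta=75/\kappa$ for all $k\ge0$. The factor in \eqref{eq:xi} is then at least $1-6000\kappa^{-2}$. Since $\xi_0>1/2$, induction gives $\xi_k\ge\frac1{30}(1-6000\kappa^{-2})^k$, and \eqref{eq:Jxi} proves the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Write $\lambda_i=i^{-\nu}$. As $d\to\infty$, $\mu$ converges to a positive limit. By interlacing, $\lambda^*_{\min}\asymp1/\kappa$ and $\kappa^*\asymp\kappa$.

Almost surely, the series $\sum_i\lambda_i\zeta_i^2$ and $\sum_i\lambda_i\bar u_i\zeta_i$ converge to nonzero limits, and $(\zeta_i)$ is not a multiple of $(\bar u_i)$. Hence $|y_0|$ and $q_0$ converge to positive limits. In particular, for large $d$ the configuration is admissible up to the sign symmetry. By the law of large numbers,
\[
\sigma_0^2=\sum_{i\le d}\lambda_i\zeta_i^2\Big/\sum_{i\le d}\zeta_i^2\asymp1/d .
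\]
By \eqref{eq:He}, $\|He_0\|\asymp1$. So $G=\eps_a|y_0|\,\|He_0\|/\sigma_0\asymp\eps_a\sqrt d$, and the first claim follows from \eqref{eq:formula}.

For the second claim, let $d$ be large and $i\in\{d-1,d\}$, so that $g_i=0$. At step $k$, the $i$th coordinate $w_k(i)$ is multiplied by $1-\heps_k\lambda_i$. At $k=0$ this factor vanishes for at most one of the two indices. For $k\ge1$ it never vanishes, because \eqref{eq:cap} gives
\[
|\heps_k|\lambda_i\le\frac{\lambda_i}{2G\lambda_d}<1 .
\]
So for one of the two indices, $w_k(i)$ is nonzero for all $k$, and
\[
\frac{w_{k+1}(i)}{w_k(i)}\longrightarrow1-\heps\lambda_i\ge1-\frac{\lambda_i}{2\mu G}\ge1-\frac{C'}{\kappa\sqrt d}.
\]
Since $2J_k\ge q_k\ge\lambda_iw_k(i)^2/\sigma_k^2$ and $\sigma_k$ is bounded, the claim follows.
\end{proof}

\end{document}
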